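# A threshold at base two for exponential data encoding in parallel quantum learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential data encoding gives a quantum circuit exponentially many Fourier frequencies, and base three gives the most. We determine how many of them the circuit can use. We study parallel models, in which one layer of Pauli encoding gates with integer weights sits between two arbitrary circuits. The readout has norm at most one, and errors are root-mean-square errors on uniform inputs. If the $N$ weights of each of $M$ variables grow with any real base $b>2$, every output lies within $\epsilon$ of a Fourier series with $(2MN)^{O_b(\log(1/\epsilon))}$ terms, at any circuit depth. A classical learner that can query the target then matches the best such model, in polynomial time at any fixed accuracy. For every base $1<b\le2$, some polynomial-size circuit needs exponentially many terms. Under an average-case hardness assumption, some such circuit has no polynomial-size classical approximation at all. For base three, the exponent of the effective model dimension is $2\log_2(1/\epsilon)$ up to an additive constant. A quasi-polynomial bound persists for a fixed number of encoding layers, provided that each variable enters only one layer or that $b\ge3$.

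## I. Introduction

A variational quantum machine-learning (QML) model computes a finite Fourier series whose frequencies are set by its encoding gates [1]. Shin, Teo and Jeong [2] showed that $N$ Pauli gates with weights $1,3,\dots,3^{N-1}$ produce $3^N$ consecutive frequencies, the largest possible number. They compared the resulting quantum Fourier-featured linear model (QFFLM) with a classical one (CFFLM) that pays for every frequency, and argued for a quantum resource advantage. Large spectra have since become a design goal [3,4], in part because models with small spectra have efficient classical surrogates [5,6]. Reference [2] leaves open how much of the spectrum a circuit can actually use.

Existing answers restrict the circuit. Frequency redundancy constrains the coefficients of fixed or random circuit families [7,8], and random locally scrambling circuits can be simulated on average [9]. A trained circuit need not be typical. Low-degree approximations are known for product input states [10] and for outputs with small gradients [11], and Ref. [12] bounds individual coefficients for product input states. An entangled input escapes these bounds, since it can place a coefficient of size $1/2$ on any nonzero frequency of the spectrum. Tensor-network methods [13,14] apply when the coefficient tensor happens to have low rank. In the other direction, Ref. [15] separates some quantum models from one particular classical estimator, the minimum-norm interpolant.

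In this article, we settle the question at fixed accuracy on uniform inputs for the parallel architecture of Ref. [2], with no assumption on the trainable circuits. The answer changes abruptly with the base $b$ of the weights. For one variable and fixed error $\epsilon\le1/4$, it is as follows.

| Base | Frequencies in the spectrum | Effective dimension |
|---|---|---|
| $1<b\le2$ | $\Theta(b^N)$ | $\Theta(b^N)$ |
| $2<b<3$ | $\Theta(b^N)$ | $N^{O((b-2)^{-2}\log(1/\epsilon))}$ |
| $b\ge3$ | $3^N$ | $N^{2\log_2(1/\epsilon)+O(1)}$ |

The main result is the middle row, which fixes the position of the threshold. In that range the spectrum has no holes and is exponentially degenerate, so the encoding angles cannot be treated as independent. What limits the model is that the *eigenvalues* of the encoding generator form a Cantor set. We prove that no probability distribution on such a set overlaps appreciably with more than a few of its translates.

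## II. Parallel QML models with an arbitrary encoding base

A parallel model on $x\in[0,2\pi)^M$ is

$$
f(x)=\langle\psi|V(x)^\dagger O\,V(x)|\psi\rangle,\qquad V(x)=e^{\,i\sum_m x_mH_m},\qquad \|O\|\le1. \tag{1}
$$

In Ref. [2], $|\psi\rangle=W_1|0\rangle$ and $O=W_2^\dagger ZW_2$. We allow any unit vector $|\psi\rangle$, called the *probe*, any Hermitian $O$ of norm at most one, and any number of ancillas. By purification, this includes data-independent noise before and after the encoding.

The generators $H_m$ commute, and $H_m$ has its eigenvalues in a set $\Lambda_m\subseteq\{0,\dots,d_m\}$ with $d_m\ge1$. We put $K_m=2d_m+1$ and $\mathcal K=\prod_mK_m$. Up to a global phase, the Pauli gates $e^{-i\beta_nx_mZ/2}$, $n=1,\dots,N$, have this form, and $\Lambda_m$ is the set of subset sums of the weights. For real $b>1$, we define the

$$
\textbf{base-}b\textbf{ encoding:}\qquad \beta_1=1,\qquad \beta_{n+1}=\lceil b\,\beta_n\rceil . \tag{2}
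$$

This is binary encoding for $b=2$ and the scheme of Ref. [2] for $b=3$.

For functions, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution. For a set $S\subset\mathbb Z^M$, we write $f_S=\sum_{\omega\in S}\hat f(\omega)e^{i\omega\cdot x}$. We use additive error because $O(\epsilon^{-2})$ runs of the circuit estimate $f(x)$ to additive error $\epsilon$.

The *effective dimension* $D_\epsilon$ of an encoding is the least $D$ with the following property. For each probe, some $D$-dimensional space of functions comes within $\epsilon$ of the output (1) for every $O$.

## III. Collapse of the model dimension above base two

We call $\Lambda\subset\mathbb Z$ *$\ell$-gapped* if every finite sequence $\lambda_0,\dots,\lambda_k$ in $\Lambda$ satisfies

$$
|\lambda_k-\lambda_0|\le\ell\,\max_i|\lambda_{i+1}-\lambda_i| .
$$

This is the uniform disconnectedness of David and Semmes [16]. Positive integer weights have *margin* $\delta>0$ if $\beta_n\ge(1+\delta)\sum_{j<n}\beta_j$ for all $n$.

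**Theorem 1.** *Suppose that every $\Lambda_m$ is $\ell$-gapped, and let $0<\epsilon<1$. For every probe there is a set $S\subset\mathbb Z^M$ with*

$$
|S|\le s_\epsilon:=(5\ln\mathcal K)^{15(\ell+2)^2\ln(1/\epsilon)} \tag{3}
$$

*such that $\|f-f_S\|\le\epsilon$ for every observable in Eq. (1).*

*Pauli weights of margin $\delta$ satisfy the hypothesis with $\ell=1+2/\delta$. The base-$b$ encoding with $b>2$ has margin $b-2$, so that*

$$
D_\epsilon\le(C_bMN)^{15\,[3+2/(b-2)]^2\ln(1/\epsilon)},
$$

*where $C_b$ depends only on $b$.*

At fixed accuracy, a CFFLM with $\mathrm{polylog}(\mathcal K)$ features thus reproduces the quantum model, even if $W_1$ and $W_2$ have exponential size. The features depend on $W_1$ and need not be the lowest frequencies. If the data have density at most $\Gamma$ relative to the uniform distribution, the theorem applies with $\epsilon/\sqrt\Gamma$ in place of $\epsilon$.

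The proof is in Appendix A. The probe defines a distribution $p$ on the eigenvalues, and the only frequencies that matter are those with a large overlap

$$
v(\omega)=\sum_\mu\sqrt{p(\mu+\omega)\,p(\mu)} .
$$

To each box of frequencies we attach a potential that bounds $v$ on the box. The gaps force this potential to drop by a constant factor on one of the two outer thirds of any box. A frequency with $v(\omega)>\epsilon^2$ can survive only $O_\ell(\log(1/\epsilon))$ such drops.

Additive-energy bounds for Cantor sets, such as that of Dyatlov and Zahl [17], concern regular measures and give a power saving. Here the measure is arbitrary, since training chooses it, and the count is polylogarithmic.

The next result, proved in Appendix B, gives the exponent for the scheme of Ref. [2]. It also shows that the order $\delta^{-2}\log(1/\epsilon)$ of the exponent in Theorem 1 is optimal among weights of margin $\delta$.

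**Theorem 2.** *Let $0<\epsilon\le1/2$.*

*(a) For base $b\ge3$ with $n=MN\ge2$ encoding gates,*

$$
\frac12\binom{n}{\lfloor2\log_2(1/\epsilon)\rfloor-1}\le D_\epsilon\le\frac{e^2}{\epsilon^2}\,n^{2\log_2(1/\epsilon)} .
$$

*(b) Let $M=1$, let $\delta=2^{-k}$ for an integer $k\ge1$, and let $k$ divide $N$. There are weights of margin $\delta$, with $\beta_1=1$ and $\beta_{j+1}\le4\beta_j$, for which*

$$
D_\epsilon\ge\frac12\binom{N/k}{r},\qquad r=\left\lfloor\frac{\ln[1/(2\epsilon)]}{\pi^2\delta^2}\right\rfloor .
$$

## IV. Resource advantage at and below base two

For $b\le2$ the eigenvalues fill an interval. Phase estimation [18] then recovers most binary digits of $x$ in a single run, and $W_2$ can compute with them. To compare with all classical models, we use the following assumption.

**(H)** There are functions $h_t:\{0,1\}^t\to\{\pm1\}$, computed with bounded error by polynomial-size quantum circuits, such that no polynomial-size classical circuit family agrees with $h_t$ on at least $3/4$ of the inputs for all large $t$.

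Assumption (H) holds if discrete logarithms are hard for classical circuits, by Shor's algorithm and the Blum–Micali predicate [19]. The same source of hardness underlies the learning separation of Ref. [20].

**Theorem 3.** *Fix $1<b\le2$, let $M=1$, and let $N$ be sufficiently large.*

*(a) We have $D_{1/4}\ge2^{-17}\mathcal K$. Moreover, an explicit parallel circuit of size $\mathrm{poly}(N)$ has an output such that every Fourier series within distance $1/4$ of it has at least $2^{-18}\mathcal K$ terms.*

*(b) Assume (H). There are parallel circuits of size $\mathrm{poly}(N)$ whose outputs no polynomial-size classical circuit family approximates to error $1/4$ for all large $N$.*

The classical circuits in (b) read binary digits of $x/2\pi$. The proof is in Appendix C.

Theorems 1 and 3 together locate the threshold. Assuming (H), parallel base-$b$ models have a superpolynomial advantage in evaluation cost, at fixed accuracy on uniform inputs, if and only if $b\le2$.

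## V. Consequences for training and data reuploading

### A. Classical training

A *query* to a measurable target $g:[0,2\pi)^M\to[-1,1]$ returns, at a chosen $x$, an independent random value in $[-1,1]$ with mean $g(x)$. As in Ref. [2], we count scalar operations.

**Theorem 4.** *Under the hypothesis of Theorem 1, a classical algorithm with queries to $g$ runs in time $\mathrm{poly}(\ln\mathcal K,s_\epsilon)$. With probability at least $0.99$, it outputs a CFFLM $f_{\rm C}$ with*

$$
\|g-f_{\rm C}\|\le\inf_f\|g-f\|+3\epsilon ,
$$

*where the infimum runs over all probes and observables in Eq. (1).*

The algorithm is the Fourier search of Kushilevitz and Mansour [21], recalled in Appendix D. Theorem 1 supplies the guarantee that it competes with the globally optimal quantum model. Taking $g$ to be the output of a trained circuit gives a classical surrogate built from single-shot measurements.

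### B. A fixed number of encoding layers

Now let $L$ encoding layers be separated by arbitrary data-independent unitaries. Put

$$
\nu=\tfrac{15}{2}(\ell+2)^2\ln(5\ln\mathcal K),
$$

so that $s_\epsilon=\epsilon^{-2\nu}$.

**Theorem 5.** *Suppose that each variable enters only one layer, through a generator with $\ell$-gapped eigenvalues. Then every output with $\|O\|\le1$ is within $\epsilon$ of a Fourier series with at most $(L/\epsilon)^{2(1+\nu)^L}$ terms.*

*For base $b\ge3$, the same bound holds for any distribution of the $MN$ gates among the layers, with $\nu$ evaluated at $\ell=1$ and $\mathcal K=3^{MN}$.*

For fixed $L$, $b$ and $\epsilon$, this is quasi-polynomial in $MN$. The proof is in Appendix E.

## VI. Discussions

For parallel models, the size of the spectrum is a poor guide to what a bounded readout can express. Raising the base from two to any fixed larger value enlarges the spectrum exponentially, yet it reduces the effective dimension at fixed accuracy from exponential to polynomial. Within the family (2), binary encoding is therefore asymptotically the best choice by this measure.

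The results have limits.

- They concern additive root-mean-square error. They say nothing about the supremum norm or about data concentrated on exponentially small sets.
- They leave room for polynomial speedups, including at the exponentially small precisions discussed in Ref. [2]. The constants in Eq. (3) are also too large to constrain few-qubit experiments.
- Theorem 4 needs chosen queries. We give no efficient method for finding $S$ from random examples alone.
- Circuits that upload the same variable in several layers with $2<b<3$ remain open.

Some bound on the number of layers is necessary for Fourier sparsity. A Hadamard test on a qubit that alternates Hadamard gates with the phases $e^{i3^{n-1}x}$ produces a polynomial of Rudin–Shapiro type [22], with constant norm and exponentially many coefficients of equal size. A threshold theorem for arbitrary serial circuits would therefore need a richer class of classical models.

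## Appendix A: Proof of Theorem 1

Write $\Lambda=\prod_m\Lambda_m$, and let $\Pi_\lambda$ be the joint eigenprojectors of the $H_m$. For Appendix E it is useful to allow two different unit vectors $\psi$ and $\chi$. Define

$$
p(\lambda)=\|\Pi_\lambda\psi\|^2,\qquad q(\mu)=\|\Pi_\mu\chi\|^2,\qquad v(\omega)=\sum_{\lambda-\mu=\omega}\sqrt{p(\lambda)q(\mu)} .
$$

### 1. Overlaps control the Fourier tail

**Lemma 1.** *Let $F(x)=\langle\chi|V(x)^\dagger O\,V(x)|\psi\rangle$ with $\|O\|\le1$, and let $S=\{\omega:v(\omega)>\eta\}$. Then $\|F-F_S\|^2\le\eta$.*

*Proof.* Let $\psi_\lambda$ and $\chi_\mu$ be the normalized projections of $\psi$ and $\chi$, taken to be zero when the projection vanishes. Put $O_{\mu\lambda}=\langle\chi_\mu|O|\psi_\lambda\rangle$. By Bessel's inequality, every row and column of this matrix has squared norm at most one. We have

$$
\hat F(\omega)=\sum_{\lambda-\mu=\omega}\sqrt{p(\lambda)q(\mu)}\,O_{\mu\lambda}.
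$$

The Cauchy–Schwarz inequality and $\sqrt{pq}\le(p+q)/2$ give

$$
|\hat F(\omega)|^2\le v(\omega)\sum_{\lambda-\mu=\omega}\frac{p(\lambda)+q(\mu)}2\,|O_{\mu\lambda}|^2 .
$$

Summed over all $\omega$, the last sum is at most one. Since $v\le\eta$ outside $S$, Parseval's identity finishes the proof. ∎

### 2. A potential on frequency boxes

A *box* $\mathcal B$ is a product of $M$ real intervals of the form $[a,a+w)$. A pair of functions $A,B:\Lambda\to[0,\infty)$ is *feasible* for $\mathcal B$ if

$$
A(\lambda)B(\mu)\ge1\quad\text{whenever }\lambda-\mu\in\mathcal B .
$$

Define

$$
u(\mathcal B)=\inf_{(A,B)\text{ feasible}}\ \frac12\Big[\sum_\lambda p(\lambda)A(\lambda)+\sum_\mu q(\mu)B(\mu)\Big]. \tag{A1}
$$

This has the form of a dual Hellinger-type transport problem [23], although no duality is needed below. It has three immediate properties.

1. $u(\mathcal B)\le1$, because $A=B=1$ is feasible.
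2. $u(\mathcal B')\le u(\mathcal B)$ if $\mathcal B'\subseteq\mathcal B$.
3. $v(\omega)\le u(\mathcal B)$ for $\omega\in\mathcal B$. Indeed, $\sqrt{p(\lambda)q(\mu)}\le[p(\lambda)A(\lambda)+q(\mu)B(\mu)]/2$ when $\lambda-\mu=\omega$, and each $\lambda$ and each $\mu$ occurs in at most one such pair.

**Lemma 2.** *Cut $\mathcal B$ into three equal parts along coordinate $m$, and let $\mathcal B_-$ and $\mathcal B_+$ be the lower and upper parts. If $\Lambda_m$ is $\ell$-gapped, then*

$$
u(\mathcal B_-)+u(\mathcal B_+)\le2\cos\varphi\;u(\mathcal B),\qquad\varphi=\frac{\pi}{6\ell+8}.
$$

*Proof.* Let the $m$th side of $\mathcal B$ have center $c$ and length $w$. Form a bipartite graph on two copies of $\Lambda$, joining the left vertex $\lambda$ to the right vertex $\mu$ when $\lambda-\mu\in\mathcal B_-\cup\mathcal B_+$. Give a left vertex the position $y(\lambda)=\lambda_m-c$, and a right vertex the position $y(\mu)=\mu_m$. Then

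$$
\lambda-\mu\in\mathcal B_\pm\quad\Longrightarrow\quad \frac w6\le\pm\,[y(\lambda)-y(\mu)]\le\frac w2 . \tag{A2}
$$

Two left vertices with a common neighbor differ by at most $w$ in coordinate $m$. Since $\Lambda_m$ is $\ell$-gapped, the left positions in one connected component lie in an interval of length $\ell w$. By (A2), all positions in that component lie in an interval of length $(\ell+1)w$.

Let $y_{\min}$ be the least position in a component, and give each of its vertices the angle

$$
\theta=\varphi+\frac{6\varphi}{w}\,(y-y_{\min})\in[\varphi,\pi-\varphi].
$$

By (A2), an edge of $\mathcal B_+$ has $\theta(\lambda)\ge\theta(\mu)+\varphi$, and an edge of $\mathcal B_-$ has $\theta(\mu)\ge\theta(\lambda)+\varphi$.

We now use the Schur-test weights of a path,

$$
s_\pm(\theta)=\frac{\sin(\theta\pm\varphi)}{\sin\theta}=\cos\varphi\pm\sin\varphi\cot\theta .
$$

On $[\varphi,\pi-\varphi]$ both are nonnegative, their sum is $2\cos\varphi$, and $s_-$ is increasing. For angles $\theta'\ge\theta+\varphi$ in this range,

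$$
s_-(\theta')\,s_+(\theta)\ge s_-(\theta+\varphi)\,s_+(\theta)=1 .
$$

Hence, if $(A,B)$ is feasible for $\mathcal B$, then $(As_-,Bs_+)$ is feasible for $\mathcal B_+$ and $(As_+,Bs_-)$ is feasible for $\mathcal B_-$. Here each factor $s_\pm$ is evaluated at the angle of its vertex. The two new objective values in (A1) add up to $2\cos\varphi$ times the old one. Taking the infimum proves the lemma. ∎

### 3. Counting the large overlaps

**Lemma 3.** *If every $\Lambda_m$ is $\ell$-gapped and $0<\eta<1$, then at most $\eta^{-\nu}$ frequencies have $v(\omega)>\eta$.*

*Proof.* Put $\gamma=\cos\varphi$. For a box with side lengths $w_m$, let

$$
T(\mathcal B)=\sum_m\max\{0,\lceil\log_{3/2}w_m\rceil\}.
$$

We claim that, for integers $j,T\ge0$, a box with $u(\mathcal B)\le\eta\gamma^{-j}$ and $T(\mathcal B)\le T$ contains at most $\sum_{i<j}\binom Ti$ frequencies with $v>\eta$. We use induction on $T$, with the recursion familiar from Sauer's lemma [24].

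If $j=0$, there are no such frequencies, by property 3. If $j\ge1$ and $T(\mathcal B)=0$, the box contains at most one integer point.

Otherwise, cut along a side longer than one. By Lemma 2, one outer third $\mathcal B'$ has $u(\mathcal B')\le\eta\gamma^{-(j-1)}$. The remainder $\mathcal B\setminus\mathcal B'$ is a box of potential at most $\eta\gamma^{-j}$. Both boxes have $T(\cdot)\le T-1$. The count is therefore at most

$$
\sum_{i<j-1}\binom{T-1}i+\sum_{i<j}\binom{T-1}i=\sum_{i<j}\binom Ti ,
$$

which proves the claim.

Apply it to $\prod_m[-d_m,d_m+1)$, which contains the support of $v$. By property 1, we may take $j=r+1$ with $r=\lfloor\ln(1/\eta)/\ln(1/\gamma)\rfloor$. The count is at most $\sum_{i\le r}\binom Ti\le(T+1)^r$.

Since every $K_m\ge3$, we have $T+1\le5\ln\mathcal K$. Since $\ln(1/\gamma)\ge\varphi^2/2$, we have $r\le\frac{15}2(\ell+2)^2\ln(1/\eta)$. Thus $(T+1)^r\le\eta^{-\nu}$. ∎

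Lemmas 1 and 3, with $\chi=\psi$ and $\eta=\epsilon^2$, give Eq. (3).

### 4. Weights with a margin

Put $\sigma_n=\sum_{j\le n}\beta_j$. With a positive margin, each subset sum has a unique string of binary digits. Given a nonconstant sequence of subset sums, let $n$ be the highest digit that changes along it.

Some step changes digit $n$, and that step has length at least $\beta_n-\sigma_{n-1}$. Any two terms of the sequence differ by at most $\beta_n+\sigma_{n-1}$. The ratio of these quantities is at most $(2+\delta)/\delta$, so we may take $\ell=1+2/\delta$.

For the encoding (2), $\sigma_{n-1}\le\beta_n/(b-1)$, which gives margin $b-2$. Finally, $\beta_{n+1}\le(b+1)\beta_n$ gives $\ln\mathcal K=O_b(MN)$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We use one elementary fact. If a subspace lies within distance $\rho$ of each of $J$ orthonormal functions, then

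$$
\text{its dimension is at least }(1-\rho^2)J. \tag{B1}
$$

Indeed, the trace of its projector is at least the sum of the squared norms of the $J$ projections.

### 1. Bases $b\ge3$

Here $\beta_j>2\sigma_{j-1}$, so distinct strings in $\{-1,0,1\}^n$ give distinct frequencies. We may therefore regard $p$ and $q$ as measures on $\{0,1\}^n$, and $v$ as a function on $\{-1,0,1\}^n$. For measures of total masses $|p|$ and $|q|$, and for integers $P\ge2$, we claim that

$$
\sum_\omega v(\omega)^P\le(1+2^{1-P})^n\,(|p||q|)^{P/2}. \tag{B2}
$$

We use induction on $n$, as is customary for convolution inequalities on the cube [25]. The case $n=0$ is trivial.

Normalize both masses to one. Split $p=(p_0,p_1)$ and $q=(q_0,q_1)$ by the last bit, with $|p_1|=\sin^2\alpha$ and $|q_1|=\sin^2\alpha'$ for $\alpha,\alpha'\in[0,\pi/2]$. Let $v_{ij}$ be the overlap function of $p_i$ and $q_j$. The three slices of $v$ are $v_{00}+v_{11}$, $v_{10}$ and $v_{01}$. By Minkowski's inequality and the induction hypothesis, it suffices to show that

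$$
\cos^P(\alpha-\alpha')+(\sin\alpha\cos\alpha')^P+(\cos\alpha\sin\alpha')^P\le1+2^{1-P}.
$$

The two products in parentheses have sum at most one and difference $z=\sin(\alpha-\alpha')$. The left side is thus at most

$$
(1-z^2)^{P/2}+\Big(\frac{1+z}2\Big)^P+\Big(\frac{1-z}2\Big)^P .
$$

This is a convex function of $z^2\in[0,1]$, with endpoint values $1+2^{1-P}$ and $1$. This proves (B2).

Take $P=\lfloor\log_2n\rfloor+1$. The number of frequencies with $v>\epsilon^2$ is then at most $e^2\epsilon^{-2P}\le e^2\epsilon^{-2}n^{2\log_2(1/\epsilon)}$. Lemma 1 gives the upper bound in (a).

For the lower bound, use the probe $|+\rangle^{\otimes n}$ and measure a product of $r=\lfloor2\log_2(1/\epsilon)\rfloor-1$ Pauli $X$ operators. Each of the $\binom nr$ outputs is a product of $r$ cosines. These outputs have disjoint Fourier supports and squared norm $2^{-r}\ge2\epsilon^2$. Now apply (B1).

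### 2. Small margins

Put $Q=2^k$, $R=2Q$ and $J=N/k$. Take the weights $2^iR^j$ for $0\le i<k$ and $0\le j<J$. Consecutive ratios are $2$ or $4$. The weights preceding $2^iR^j$ sum to less than $(2^i-\frac12)R^j$, so the margin is at least $1/Q=\delta$.

The $k$ qubits of block $j$ carry the eigenvalues $aR^j$, $0\le a<Q$. Prepare each block in the sine state [26], with amplitudes proportional to $\sin[\pi(a+1)/(Q+1)]$. After encoding, the contraction $E_j=\sum_{a=0}^{Q-2}|a\rangle\langle a+1|$ has expectation $\gamma_Qe^{iR^jx}$, where $\gamma_Q=\cos[\pi/(Q+1)]$.

For a set $I$ of $r\ge1$ blocks, measure the Hermitian part of $\bigotimes_{j\in I}E_j$. The output is

$$
\gamma_Q^{\,r}\cos\Big(\sum_{j\in I}R^jx\Big).
$$

These $\binom Jr$ functions are orthogonal. Since $\ln(1/\gamma_Q)\le\pi^2\delta^2$, each has squared norm $\gamma_Q^{2r}/2\ge2\epsilon^2$. Equation (B1) proves (b). The case $r=0$ is trivial. ∎

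## Appendix C: Proof of Theorem 3

### 1. Reading the digits of $x$

For $b\le2$ we have $\beta_{n+1}\le2\beta_n$, and induction gives $\beta_{n+1}\le\sigma_n+1$. The greedy algorithm therefore writes each integer $0\le j\le d=\sigma_N$ as a subset sum, with digit string $a(j)$. Put

$$
t=\lfloor\log_2(d+1)\rfloor-14,\qquad G=2^{t+14}.
$$

Then $2^t>2^{-16}\mathcal K$.

Prepare the probe $G^{-1/2}\sum_{j<G}|j\rangle|a(j)\rangle$ and encode $x$ on the second register. Uncompute $a(j)$, and apply the inverse Fourier transform to the first register. These steps need $\mathrm{poly}(N)$ gates.

Let $y\in\{0,\dots,G-1\}$ be the resulting value, and let $z\in[-G/2,G/2)$ be $Gx/2\pi-y$ modulo $G$. For uniform $x$, the variable $y$ is uniform, and $z$ is independent of $y$ with density

$$
\frac{\sin^2(\pi z)}{G^2\sin^2(\pi z/G)}\le\frac1{4z^2}.
$$

Hence $\Pr[|z|>90]\le1/180$. Given $|z|\le90$, the leading $t$ bits of $y$ differ from those of $x/2\pi$ with probability at most $90/2^{14}$.

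Let $h:\{0,1\}^t\to\{\pm1\}$, and let $\tilde h(x)$ be its value on the leading $t$ bits of $x/2\pi$. Compute $h$ on the leading bits of $y$, with error probability at most $0.004$, and read the answer with a Pauli $Z$. The outcome differs from $\tilde h(x)$ with probability at most

$$
\frac1{180}+\frac{90}{2^{14}}+0.004<\frac1{64}.
$$

By Jensen's inequality, the output $f_h$ satisfies $\|f_h-\tilde h\|\le1/4$. Therefore

$$
\|g-f_h\|\le\tfrac14\quad\Longrightarrow\quad\|g-\tilde h\|\le\tfrac12 . \tag{C1}
$$

The probe does not depend on $h$.

### 2. Unconditional bounds

The $2^t$ parity functions give orthonormal functions $\tilde h$. By (C1) and (B1), $D_{1/4}\ge\frac34\,2^t\ge2^{-17}\mathcal K$.

Next, take the Rudin–Shapiro signs $h(y)=(-1)^{\sum_iy_iy_{i+1}}$. Their generating polynomial has modulus at most $\sqrt{2^{t+1}}$ on the unit circle [22]. Every Fourier coefficient of $\tilde h$ thus has squared modulus at most $2^{1-t}$.

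The frequencies of a series within $1/2$ of $\tilde h$ must carry at least $3/4$ of $\|\tilde h\|^2=1$. There are therefore at least $\frac38\,2^t\ge2^{-18}\mathcal K$ of them. This proves (a).

### 3. Hardness for classical circuits

Take $h=h_t$ from (H), and suppose that a classical circuit computes $g$ with $\|g-f_h\|\le1/4$. By (C1), the sign of $g$ differs from $\tilde h$ on at most a quarter of the inputs. Fixing all digits after the first $t$ to their best values gives a circuit that agrees with $h_t$ on at least $3/4$ of its inputs.

When $N$ increases by one, $t$ increases by at most one, and $N=O_b(t)$. Every large $t$ thus occurs, with a circuit of size polynomial in $t$. This contradicts (H) and proves (b). ∎

## Appendix D: Proof of Theorem 4

Put $\tau=\epsilon^2/s_\epsilon$. Consider a class of frequencies defined by $\omega_m\equiv\rho_m\pmod{2^{j_m}}$ for all $m$. Its weight is

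$$
\sum_{\omega\text{ in the class}}|\hat g(\omega)|^2=\mathbb E_{x,y}\big[g(x+y)\,g(x)\,e^{-i\rho\cdot y}\big],
$$

where $x$ is uniform and each $y_m$ is a uniform multiple of $2\pi/2^{j_m}$. Two queries give a bounded unbiased sample of the right side.

Start from the class $\mathbb Z^M$. Refine the current classes by one binary digit at a time, until $2^{j_m}\ge K_m$ for all $m$. This takes $O(\ln\mathcal K)$ rounds. In each round, estimate the weights to within $\tau/4$ and keep the classes whose estimate is at least $\tau/2$.

When all estimates are accurate, at most $4/\tau$ classes survive a round, and every class of weight at least $\tau$ survives. Each final class contains at most one frequency of $\prod_m[-d_m,d_m]$. We obtain a list of at most $4/\tau$ frequencies that includes every $\omega$ in this range with $|\hat g(\omega)|^2\ge\tau$.

Estimate the listed coefficients by sampling, with total squared error at most $\epsilon^2$. Let $f_{\rm C}$ be the real part of the resulting series. By Hoeffding's inequality and a union bound, all estimates are accurate with probability $0.99$ at a cost of $\mathrm{poly}(\ln\mathcal K,1/\tau)$. Since $s_\epsilon\ge1/\epsilon$, this is the stated running time.

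For any model $f$, let $S$ be its set from Theorem 1. Each frequency of $S$ that is missing from the list has $|\hat g(\omega)|^2<\tau$. Hence

$$
\|g-f_{\rm C}\|^2\le\|g-g_S\|^2+s_\epsilon\tau+\epsilon^2 .
$$

Also $\|g-g_S\|\le\|g-f_S\|\le\|g-f\|+\epsilon$. Together these give $\|g-f_{\rm C}\|\le\|g-f\|+(1+\sqrt2)\epsilon$. ∎

## Appendix E: Proof of Theorem 5

Put $\eta=(\epsilon/L)^2$. We truncate the density operator one layer at a time. Suppose that after $j$ layers it has been replaced by

$$
\sum_{\omega\in S_j}e^{i\omega\cdot x}X_\omega,\qquad\|X_\omega\|_1\le1,
$$

where the frequencies involve only the variables of those layers and $|S_j|\le n_j$. Initially $n_0=1$. The unitaries between layers preserve this form.

By the singular-value decomposition, each $X_\omega$ is $\|X_\omega\|_1$ times a partial trace of $|\psi\rangle\langle\chi|$ for some unit vectors $\psi$ and $\chi$. Apply the next layer, and keep only those new frequencies whose overlap for this pair exceeds $\eta/n_j$. The retained operators are Fourier coefficients of unitary conjugates of $X_\omega$, so their trace norms are at most one.

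For fixed values of the later variables, the rest of the circuit acts as an observable of norm at most one. By Lemma 1, the part discarded from each $X_\omega$ changes the output by at most $\eta/n_j$ in squared norm. The changes for different $\omega\in S_j$ are orthogonal. This layer therefore contributes an error of at most $\sqrt\eta=\epsilon/L$.

By Lemma 3, we may take $n_{j+1}=n_j(n_j/\eta)^\nu$, that is,

$$
n_{j+1}/\eta=(n_j/\eta)^{1+\nu}.
$$

Hence $n_L\le\eta^{-(1+\nu)^L}$, and the total error is at most $\epsilon$.

For $b\ge3$, apply this result with an independent variable for each gate, whose eigenvalue set $\{0,1\}$ is $1$-gapped. Then substitute the angles $\beta_nx_m$. Distinct strings in $\{-1,0,1\}^{MN}$ give distinct frequencies, so the substitution preserves both the error and the number of terms. ∎
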